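# On the Depth of Common Knowledge in a Logic of Gossips

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip problem agents pool their secrets in two-party calls, which we take to be invisible to everybody else. Apt and Wojtczak showed that for two agents who have not called each other, four levels of knowledge of a negation-free formula amount to common knowledge. In their model every call is possible, and a caller sees only the union of the two sets of secrets.

We ask how many levels two agents need when the calls are confined to a commonly known undirected network, or when a caller also sees which secrets the partner brought. With only one of these changes, the worst-case answer is unbounded but at most linear in the number $n$ of agents. Common knowledge is then determined by the record of the two agents' mutual calls and at most one more bit, and checking it for a propositional formula is coNP-complete. With both changes this problem is PSPACE-complete. Moreover, there are then networks in which, after $O(n)$ calls, just one of them between the two agents, an atomic formula is known to $2^{\Omega(n)}$ levels without being common knowledge.

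## 1 Introduction

Common knowledge is the limit of the sequence "both know", "both know that both know", and so on. The coordinated attack problem [14] and the electronic mail game [17] show that no term of this sequence need reach the limit. In these examples every further level costs a further message.

This paper studies how quickly the limit is reached when agents can only gossip, that is, call each other and pool their secrets. Epistemic gossip protocols go back to [7], and we use the logic of [1], in which a call goes unnoticed by the other agents. Its non-nested fragment was analyzed in [4] and [3], and nested knowledge in [12]. Higher-order knowledge is known to be scarce in gossip. For instance, "everyone knows that everyone knows that everyone knows all secrets" is unsatisfiable [10].

Common knowledge was added to this logic by Apt and Wojtczak [5]. They showed that it is trivial for groups of three or more agents. For two agents $a,b$ who have not called each other, they showed that common knowledge of a negation-free formula $\phi$ is the same as $K_aK_bK_aK_b\phi$.

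Two details of their paper prompt our question. A footnote observes that the proof needs each caller to see only the union of the two sets of secrets. This is observance $\alpha$ of [2]. Under the other standard convention, observance $\beta$, used for example in [11], a caller sees the partner's set. Next, an appendix places the agents on a graph, although the model still contains all calls. So we ask what becomes of the number four if the partner's set is visible, or if the graph is commonly known.

We call the number of steps needed to exhaust the two agents' joint uncertainty the *depth*. It bounds, for all formulas, the number of levels that make common knowledge. Our lower bounds on it are witnessed by atomic formulas. For $n$ agents we prove the following.

| Observance | Network | Worst-case depth | Checking $C_{ab}\phi$, $\phi$ propositional |
|---|---|---|---|
| $\alpha$ | arbitrary | $\Theta(n)$ | coNP-complete |
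| $\beta$ | complete | $\Omega(\log n)$ and $O(n)$ | coNP-complete |
| $\beta$ | arbitrary | $2^{\Omega(n)}$ and $2^{O(n^3\log n)}$ | PSPACE-complete |

In the first two rows, what $a$ and $b$ commonly know is determined by what they saw in their mutual calls and at most one further bit. In the third row a single mutual call suffices for both lower bounds, whereas without such a call $2n$ levels are always enough. The depth bounds in the last two rows do not match.

The papers [5] and [6, Problem 3] ask whether finitely many levels suffice in their model. Our upper bounds include this, but our subject is the rate of growth. Common knowledge is known to be computationally hard in systems whose transitions and observations can be designed for the purpose [16, 8]. Here both are fixed by the rules of gossip, and only the graph can be chosen. We use it to simulate the solution graphs of Boolean formulas studied in [13].

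## 2 Syntax

Fix a set $\mathsf A$ of $n\ge3$ **agents**. Each has one **secret**, which we denote by the name of its owner. A **network** is an undirected graph on $\mathsf A$, and a **call** $xy$ is an edge of it. Formulas are given by

$$\phi::=F_xy\mid\neg\phi\mid\phi\wedge\phi\mid C_G\phi,$$

where $x,y\in\mathsf A$ and $G\subseteq\mathsf A$. The atom $F_xy$ says that $x$ holds the secret of $y$. A formula without any $C_G$ is **propositional**.

Two distinct agents $a$ and $b$ are fixed throughout, and the others are **third agents**. We write $K_x$ for $C_{\{x\}}$, $C_{ab}$ for $C_{\{a,b\}}$, and $E\phi$ for $K_a\phi\wedge K_b\phi$.

## 3 Semantics

A **situation** assigns to each agent a set of secrets that contains its own. In the initial situation $\mathsf{root}$ each agent holds only its own secret. In a call the two callers **show** their current sets, and afterwards both hold the union, the **outcome** of the call.

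Call sequences are finite and are written in bold, with a dot for concatenation and $\epsilon$ for the empty one. They are run from $\mathsf{root}$ unless another starting situation is named. The set that $x$ holds after $\mathbf c$ is $\mathbf c(x)$. We also say "call" for an occurrence of a call in a sequence.

The **view** of $x$ lists the calls of $x$ in order. Under **observance $\alpha$** it records for each of them the partner and the outcome. Under **observance $\beta$** it records the partner and the set that the partner shows, from which the outcomes can be computed. We write $\mathbf c\sim_x\mathbf d$ if $x$ has the same view of both sequences.

**Definition 1.** The **gossip model** for a network and an observance consists of all call sequences over that network, with the relations $\sim_x$. We put $\mathbf c\models F_xy$ iff $y\in\mathbf c(x)$. We put $\mathbf c\models C_G\phi$ iff $\phi$ holds at every sequence related to $\mathbf c$ by the reflexive transitive closure of $\bigcup_{x\in G}\sim_x$. The Boolean connectives have their usual meaning.

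For the complete network and observance $\alpha$ this is the model of [5].

**Definition 2.** A **step** leads from $\mathbf c$ to any $\mathbf d$ with $\mathbf c\sim_a\mathbf d$ or $\mathbf c\sim_b\mathbf d$. A **class** is a maximal set of sequences connected by steps. The **depth** of the model is the least $k$ such that any two sequences of the same class are at most $k$ steps apart.

The **transcript** of a sequence lists, for each of its calls $ab$, the outcome (under $\alpha$) or the pair of sets shown by $a$ and $b$ (under $\beta$).

Thus $\mathbf c\models E^k\phi$ iff $\phi$ holds everywhere within $k$ steps of $\mathbf c$, and $\mathbf c\models C_{ab}\phi$ iff $\phi$ holds throughout the class of $\mathbf c$. If the depth is at most $k$, then for every $\phi$ the formula $C_{ab}\phi$ is equivalent to $E^k\phi$, and to $K_aK_bK_a\cdots\phi$ with $k+1$ operators.

Both $a$ and $b$ can read the transcript off their views, so it is constant on each class. It need not determine the class.

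**Example 3.** Take the complete network on $a,b,t$. The sequences $at.bt.at.ab$ and $bt.at.bt.ab$ have the same transcript under both observances. In any sequence with this transcript, either the first outcome of $a$ is $\{a,t\}$ or the first outcome of $b$ is $\{b,t\}$, and not both. So no step changes who spoke to $t$ first, and the two sequences lie in different classes. □

## 4 Semantic matters

### 4.1 General considerations

We use the causal order of [15], whose relevance to knowledge was shown in [9]. **Precedence** is the transitive closure of the relation "occurs earlier and shares an agent with". The **past** of a call consists of it and all calls that precede it. By $\mathrm{past}_x(\mathbf c)$ we mean the past of the last call of $x$, or $\epsilon$ if $x$ has no call. A call is **redundant** if both callers show the same set. The following facts are immediate, and we use them freely.

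**Note 4.**

1. Both callers belong to the outcome of a call. The sets that an agent holds form a chain, so it takes part in no call whose outcome is incomparable with one of them.
2. Outcomes grow along precedence. A reordering that respects precedence changes no view. Also $\mathbf c\sim_x\mathrm{past}_x(\mathbf c)$, and the retained calls keep their shown sets.
3. Deleting a redundant call changes no set, so only its two callers can notice it. Deleting arbitrary calls can only shrink the sets.
4. In a sequence run from $\mathsf{root}$, every outcome induces a connected subgraph of the network.

The next lemma holds for all networks and both observances.

**Lemma 5 (Silence).** *Let $\mathbf z$ be a sequence without the call $ab$, run from any situation. Suppose that the outcomes of the calls of $a$ and $b$ have sizes between $l$ and $h$, where $l\le h$. Then $\epsilon$ can be reached from $\mathbf z$ in at most $2(h-l)+4$ steps, through subsequences of $\mathbf z$. In particular $2n$ steps suffice.*

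*Proof.* Obtain $\mathbf z_1$ by deleting the redundant calls that do not involve $a$. Obtain $\mathbf z_2$ by deleting the remaining redundant calls, which do not involve $b$, and taking $\mathrm{past}_b$. For $j\ge1$ put $\mathbf z_{2j+1}=\mathrm{past}_a(\mathbf z_{2j})$ and $\mathbf z_{2j+2}=\mathrm{past}_b(\mathbf z_{2j+1})$. Each of these is a step, and from $\mathbf z_2$ on no call is redundant.

Suppose that $\mathbf z_{2j+2}\ne\epsilon$. Let $e,e',e''$ be the last calls of $\mathbf z_{2j+2},\mathbf z_{2j+1},\mathbf z_{2j}$. They are calls of $b,a,b$, and each precedes the next. It suffices to show that $e$ has a smaller outcome than $e''$.

Assume that both have the outcome $S$. On a chain of calls leading from $e'$ to $e''$, take the first call of $b$. Before this call $b$ holds $S$ because of $e$, and the partner holds $S$ because of the previous call of the chain. So this call is redundant, a contradiction. □

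**Corollary 6.** *Every call sequence is within $2n+1$ steps of a sequence*
$$\mathbf c_1.ab.\mathbf c_2.ab\cdots\mathbf c_k.ab\qquad(k\ge0)$$
*in which $\mathbf c_i$ does not contain $ab$ and each call of $\mathbf c_i$ precedes the $i$th call $ab$.*

*Proof.* List first the past of the first call $ab$, then the rest of the past of the second one, and so on. Remove what remains by the Silence Lemma. □

We call $\mathbf c_i$ the $i$th **phase**. Let $S_i$ be the outcome of the $i$th call $ab$, and let $S_0=\emptyset$. Phase $i$ involves only agents of $S_i$, and all our modifications will preserve this. So when phase $i$ begins, the agents in $S_{i-1}$ hold subsets of $S_{i-1}$ and the others hold only their own secrets.

Both linear upper bounds will follow from the next observation.

**Note 7.** *If every sequence with a given transcript is within $r$ steps of one of two fixed sequences, then these sequences form at most two classes, each of diameter at most $4r+1$.*

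Indeed, if the two centres lie in one class, then a path between them passes from one ball to the other, so they are at most $2r+1$ steps apart.

### 4.2 The case of observance α

In this subsection the network is arbitrary. Let $\mathsf s_1=\mathsf{root}$. For $i>1$ let $\mathsf s_i$ be the situation in which $a$ and $b$ hold $S_{i-1}$ and each third agent holds only its own secret.

Different secrets spread independently of each other, and for $i>1$ both $a$ and $b$ enter phase $i$ holding all of $S_{i-1}$. So under $\alpha$ their views of phase $i$ are the same as if it were run from $\mathsf s_i$.

Fix $i$ and consider sequences of calls inside $S_i$, other than $ab$, run from $\mathsf s_i$. Such a sequence $\mathbf u$ is **admissible** if $\mathbf u(a)\cup\mathbf u(b)=S_i$.

**Lemma 8.** *There are two admissible sequences, depending only on the network and $S_i$, such that every admissible sequence reaches one of them in $O(n)$ steps through admissible sequences. For $i>1$ the two are at most two such steps apart.*

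*Proof.* A **block** is a connected component of the subgraph induced by $S_i\setminus\{a,b\}$. Its **content** is the union of the sets held in it. Since $S_i$ is connected, each block is adjacent to $a$ or to $b$. Let $B_1,\dots,B_m$ be the **shared** blocks, those adjacent to both.

Fix a sequence $\mathbf f$ of calls inside the blocks that gives every member of a block its whole content, for example by going up and down spanning trees. For $x\in\{a,b\}$, let $xB$ be a fixed call of $x$ to a neighbour in the block $B$, followed by $\mathbf f$. For a list $I$ of blocks, let $xI$ be the concatenation of these sequences. Below $\{x,y\}=\{a,b\}$.

We first dispose of the unshared blocks. Let $\mathbf p=\mathbf f.aI_a.bI_b$, where $I_x$ lists the blocks adjacent only to $x$. The content of such a block consists of its own secrets and of secrets that $x$ already holds. Hence $\mathbf u\sim_x\mathbf u'$ implies $\mathbf u.\mathbf p\sim_x\mathbf u'.\mathbf p$.

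Call $\mathbf u$ **covering** if $\mathbf u(a)\cup\mathbf u(b)$ includes all shared blocks. Then $\mathbf u.\mathbf p$ is admissible. An admissible $\mathbf u$ is covering, and $\mathbf u\sim_b\mathbf u.\mathbf f.aI_a\sim_a\mathbf u.\mathbf p$. So it suffices to work with steps between covering sequences, and to append $\mathbf p$ to all of them.

For every $\mathbf u$ the sequence
$$[\mathbf u]_x=\mathbf u.\mathbf f.xB_1\cdots xB_m$$
is covering, and $\mathbf u\sim_y[\mathbf u]_x$. We shorten $\mathbf u$ inside the brackets by means of three claims.

*Claim 1. If $m\ge2$, then $[\mathbf u]_a$ and $[\mathbf u]_b$ are $O(1)$ steps apart.*

Split the shared blocks into nonempty lists $I$ and $J$. Then
$$[\mathbf u]_x\sim_y\mathbf u.\mathbf f.xI.xJ\sim_x\mathbf u.\mathbf f.xI.xJ.yI.yJ\sim_y\mathbf u.\mathbf f.xI.yI.yJ\sim_x\mathbf u.\mathbf f.xI.yJ.$$
Only the third step needs comment. On both sides of it, the $j$th call of $y$ after $\mathbf u$ has the outcome $\mathbf u(a)\cup\mathbf u(b)\cup Z_1\cup\dots\cup Z_j$, where $Z_1,Z_2,\dots$ are the contents after $\mathbf u$ of the blocks in the order $I,J$. Exchanging $x$ with $y$ and $I$ with $J$ leads from $[\mathbf u]_y$ to $\mathbf u.\mathbf f.yJ.xI$, which gives $a$ and $b$ the same views as $\mathbf u.\mathbf f.xI.yJ$.

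*Claim 2. If $\mathbf w$ contains no call of $y$, then each of $[\mathbf u.\mathbf w]_x$ and $[\mathbf u.\mathbf w]_y$ is $O(1)$ steps from $[\mathbf u]_a$ or from $[\mathbf u]_b$.*

We have $[\mathbf u.\mathbf w]_x\sim_y[\mathbf u]_x$. This also settles $[\mathbf u.\mathbf w]_y$ if $m=0$, and by Claim 1 if $m\ge2$.

Let $m=1$. If $x$ does not call into $B_1$ during $\mathbf w$, then $[\mathbf u.\mathbf w]_y\sim_y[\mathbf u]_y$. Otherwise let $\mathbf w'$ be the part of $\mathbf w$ before the last such call. The content of $B_1$ after $\mathbf u.\mathbf w$ is its content after $\mathbf u.\mathbf w'$ together with the set that $x$ holds at that moment. Hence
$$[\mathbf u.\mathbf w]_y\sim_y\mathbf u.\mathbf w'.\mathbf f.xB_1.yB_1\sim_x[\mathbf u.\mathbf w']_x\sim_y[\mathbf u]_x.$$

*Claim 3. The conclusion of Claim 2 also holds if neither $a$ nor $b$ learns a secret during $\mathbf w$.*

Let $\mathbf w_y$ consist of the calls of $y$ in $\mathbf w$. By Note 4, $y$ still learns nothing in $\mathbf w_y$. So $[\mathbf u.\mathbf w]_x\sim_y[\mathbf u.\mathbf w_y]_x$, and Claim 2 applies because $\mathbf w_y$ contains no call of $x$.

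In any $\mathbf u$ there are fewer than $2n$ calls in which $a$ or $b$ learns a secret. Working from the right, remove these calls by Claim 2 and the stretches around them by Claim 3. After $O(n)$ steps we reach $[\epsilon]_a$ or $[\epsilon]_b$.

For $i>1$ the agents $a$ and $b$ start with the same set, so $[\epsilon]_a\sim_a[\epsilon]_a.bB_1\cdots bB_m\sim_b[\epsilon]_b$. □

**Theorem 9.** *Under observance $\alpha$, in every network, the sequences with a given transcript form at most two classes, and the depth is $O(n)$.*

*Proof.* Apply Corollary 6, and then Lemma 8 to each phase. Insert trivial steps so that each of the resulting paths alternates between $\sim_a$ and $\sim_b$, starting with $\sim_a$, and all have the same length. The views of different phases are independent, so these paths can be followed simultaneously.

In $O(n)$ steps we reach a sequence that is determined by the transcript, except that its first phase has one of two forms. Now use Note 7. □

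The linear bound is attained by a gossip version of the electronic mail game [17].

**Theorem 10.** *For each $n\ge4$ there are a tree network, a sequence $\mathbf c$ and an atom $\phi$ such that $\mathbf c\models E^{n-4}\phi\wedge\neg C_{ab}\phi$ under both observances.*

*Proof.* Let $m=n-3$. Put $x_j=a$ for odd $j$ and $x_j=b$ for even $j$. The edges are $at$, $bt$ and $x_jl_j$ for $j=1,\dots,m$. We call the $l_j$ leaves and put $L_j=\{l_1,\dots,l_j\}$. Say that a sequence *has rank $r$* if for each $j\le r$ there is a moment at which the leaves held by $t$ are exactly $L_j$. The sequence $\mathbf c=x_1l_1.x_1t\cdots x_ml_m.x_mt$ has rank $m$.

Let $\mathbf d$ have rank $r$, and let $\mathbf d\sim_x\mathbf d'$ with $x\in\{a,b\}$. We show by induction on the indices $j\le r$ with $x_j=x$ that in $\mathbf d'$ the leaves of $t$ pass through $L_{j-1}$ and $L_j$.

Agent $t$ can learn $l_j$ only from $x$, namely in the first call $xt$ whose outcome contains $l_j$. The leaves in this outcome are $L_j$ in $\mathbf d$, and hence in $\mathbf d'$. This settles $j=1$. Let $j\ge2$. Before this call of $\mathbf d'$, agent $t$ already holds $l_{j-1}$, which it cannot learn from $x$, and by induction it holds $L_{j-2}$. So its leaves are then exactly $L_{j-1}$.

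Thus $\mathbf d'$ has rank $r-1$. Rank 1 implies $F_tl_1$, so $\mathbf c\models E^{m-1}F_tl_1$. This atom fails at $\epsilon$, which lies in the class of $\mathbf c$ by the Silence Lemma. □

### 4.3 The case of observance β and the complete network

Now the phases are not independent, since a third agent may show what it learned in an earlier phase. We therefore simplify them from the last to the first.

Call phase $i>1$ **fresh** if each of its calls joins $a$ or $b$ with an agent outside $S_{i-1}$. For a fixed transcript, the views of a fresh phase do not depend on the earlier phases. The next two lemmas concern parts of a sequence as in Corollary 6, run from the situation that the earlier phases produce.

**Lemma 11.** *If $S_{i-1}=S_i=\dots=S_j$, then three steps, each a deletion of calls, turn $\mathbf c_i.ab\cdots\mathbf c_j.ab$ into $ab\cdots ab$.*

*Proof.* Throughout this segment $a$ and $b$ hold $S=S_i$, and all outcomes are subsets of $S$. First delete the redundant calls of $b$ with third agents, which $a$ does not notice.

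Next delete all calls with the outcome $S$ that do not involve $b$. Each remaining third partner of $b$ shows a proper subset of $S$, on which the deleted calls had no influence. So $b$ does not notice this.

Now $a$ has only calls $ab$, and all other calls can be deleted in one step. □

Let $(P_i,Q_i)$ be the $i$th entry of the transcript. A sequence of calls inside $S_i$, other than $ab$, is now called **admissible** if after it $a$ holds $P_i$ and $b$ holds $Q_i$.

**Lemma 12.** *Let $S_{i-1}\ne S_i$. In $O(|S_i|-|S_{i-1}|)$ steps through admissible sequences, $\mathbf c_i$ reaches a target from a list that depends only on $i$ and the transcript. The list has at most two members if $S_{i-1}\subseteq\{a,b\}\ne S_i$, and one member otherwise. For $i>1$ the targets are fresh.*

*Proof.* Write $O=S_{i-1}$, $P=P_i$, $Q=Q_i$, and put
$$R=P\cap Q,\quad T=R\setminus\{a,b\},\quad P'=P\setminus(R\cup\{a\}),\quad Q'=Q\setminus(R\cup\{b\}).$$
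Note that $O\subseteq R$. Every outcome in $\mathbf c_i$ is a subset of $P$ or of $Q$. So $\mathbf c_i$ can be reordered as $\mathbf u.\mathbf v.\mathbf w$, where the outcomes in $\mathbf u$ are subsets of $R$, those in $\mathbf v$ of $P$ but not of $Q$, and those in $\mathbf w$ of $Q$ but not of $P$. No agent occurs in both $\mathbf v$ and $\mathbf w$. Further, $b$ does not occur in $\mathbf v$, nor $a$ in $\mathbf w$.

Let $X$ and $Y$ be the sets of agents of $T$ that occur in $\mathbf v$ and in $\mathbf w$, respectively. After $\mathbf u$, the sets held in $\{a\}\cup X\cup P'$ have the union $P$, and each agent of $P'$ holds only its own secret. So, unnoticed by $b$, we can replace $\mathbf v$ by calls of $a$ to all of $X$ and then to all of $P'$. Treat $\mathbf w$ likewise, and move the calls to $P'$ and $Q'$ to the end, in a fixed order.

These last calls are fresh and always look the same to $a$ and $b$, so we omit them from now on. There remains a sequence $\mathbf u'$ that is *good*, by which we mean that it uses only $T\cup\{a,b\}$, avoids $ab$, and leaves $a$ with $R\cup\{a\}$ and $b$ with $R\cup\{b\}$. All steps below are between good sequences.

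If $T=\emptyset$, then $\mathbf u'=\epsilon$. Otherwise fix a sequence $\mathbf f$ of calls inside $T$ that gives each member of $T$ everything held in $T$.

*Case 1: $a,b\notin R$.* Then $i=1$, the sequence $\mathbf u$ lies inside $T$, and $X$ and $Y$ are nonempty. Unnoticed by $b$, let the members of $X$ pool their sets and let $a$ call just one $x\in X$, who shows $T$. The result is $\sim_a$-related to $\mathbf f.ax.by$ for any $y\in T\setminus\{x\}$.

In a sequence of this form one step can change $x$ or change $y$, keeping them distinct. If $|T|=2$, there are two such sequences. If $|T|\ge3$, any two are at most three steps apart.

*Case 2: $a\in R$ and $b\notin R$, or symmetrically.* Again $i=1$. Let $\mathbf u''$ be $\mathbf u'$ without the calls of $b$, which form a suffix of it. For a fixed $t\in T$ we have $\mathbf u'\sim_a\mathbf u''.\mathbf f.bt\sim_b\mathbf f.at.bt$, since in the last two sequences $t$ shows $R$ to $b$.

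*Case 3: $a,b\in R$.* If $R=O$, all subsequences of $\mathbf u'$ are good, and the Silence Lemma leads to $\epsilon$ in four steps. Otherwise fix $t\in T\setminus O$ and put
$$\mathbf k_a=\mathbf f.bt.at.bt,\qquad\mathbf k_b=\mathbf f.at.bt.at.$$
For each subsequence $\mathbf z$ of $\mathbf u'$, both $\mathbf z.\mathbf k_a$ and $\mathbf z.\mathbf k_b$ are good. The following facts and their mirror images hold.

(a) If $\mathbf z\sim_a\mathbf z'$, then $\mathbf z.\mathbf k_a\sim_a\mathbf z'.\mathbf k_a$. Indeed, in $\mathbf k_a$ agent $t$ shows $a$ the set $R$, unless $i=1$ and $a$ has made no call, in which case it shows $R\setminus\{a\}$.

(b) If $a$ has a call in $\mathbf z$, then after $\mathbf z.\mathbf f$ agent $t$ holds all that $a$ holds. Hence $\mathbf z.\mathbf k_a\sim_b\mathbf z.\mathbf f.at.bt.at.bt\sim_a\mathbf z.\mathbf k_b$.

(c) Agent $a$ has a call in $\mathbf u'$, so after $\mathbf u'.\mathbf f$ the agents $a,b,t$ all hold $R$. Hence $\mathbf u'\sim_a\mathbf u'.\mathbf f.bt.bt\sim_b\mathbf u'.\mathbf k_a$.

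Start with (c). Then follow the path that the Silence Lemma gives for $\mathbf u'$, with $l=|O|$ and $h=|R|$, up to its first member $\mathbf z$ without calls of $a$ and $b$. Before each $\sim_x$-step, switch the suffix to $\mathbf k_x$ by (b), and then apply (a). We arrive at some $\mathbf z.\mathbf k_x$, which gives $a$ and $b$ the same views as $\mathbf k_x$.

If $T=\{t\}$, then $O\subseteq\{a,b\}$, we can take $\mathbf f=\epsilon$, and the targets are $\mathbf k_a$ and $\mathbf k_b$. Otherwise take $s\in T\setminus\{t\}$. Then
$$\mathbf k_a\sim_b\mathbf f.as.bt.st.as.bt\sim_a\mathbf f.as.bs.as\sim_b\mathbf f.at.\mathbf f.bs.\mathbf f.at\sim_a\mathbf k_b.$$
To check this, let $Z$ be the set held in $T$ after the first $\mathbf f$. In the first, second and fourth steps the agent concerned is shown $Z$ and then $R$ on both sides. In the third step $b$ is shown the union of $Z$ and the starting set of $a$.

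So $\mathbf k_a$ can be reached, and for $i=1$ it is the target. For $i>1$ it is $\sim_a$-related to the fresh sequence in which $b$ calls all of $T\setminus O$, ending with $t$, and then $a$ calls $t$. □

**Theorem 13.** *Under observance $\beta$, in the complete network, the sequences with a given transcript form at most two classes, and the depth is $O(n)$.*

*Proof.* Apply Corollary 6 and treat the phases from the last to the first. Use Lemma 11 for each maximal run of phases in which $S_i$ does not grow, and Lemma 12 for the other phases. When a phase is treated, all later ones are fresh, so each of its steps is a step of the whole sequence.

There are at most $n$ runs, and the numbers $|S_i|-|S_{i-1}|$ add up to at most $n$. So $O(n)$ steps are used. The condition $S_{i-1}\subseteq\{a,b\}\ne S_i$ holds for at most one $i$, so Note 7 applies. □

Next we show that no constant can replace the number four of [5] in this setting. In the complete network an agent can usually imagine that a third agent did the work of the other one. To prevent this, we let $a$ and $b$ take turns in inspecting all third agents used so far.

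As before, $x_r$ is $a$ for odd $r$ and $b$ for even $r$. Put $Y_{-1}=Y_0=\emptyset$. Given $Y_{r-1}=\{y_1,\dots,y_k\}$, take a set $W_r=\{g_r,z_1,\dots,z_k,h_r\}$ of new agents, and call $z_i$ the **$r$-tag** of $y_i$. Let $Y_r=Y_{r-1}\cup W_r$, and for every $r$ let $U_r=Y_r\cup\{a,b\}$. Then $|U_r|=2^{r+1}$ for $r\ge0$. **Round $r$** is the sequence
$$x_rg_r\,.\,y_1z_1.x_ry_1\cdots y_kz_k.x_ry_k\,.\,x_rh_r.$$

Let $\mathbf c$ consist of the rounds $1,\dots,m$. For $q\in Y_r$ let $H_r(q)$ be the set that $q$ holds after round $r$. None of these sets is a singleton, and
$$H_r(g_r)\subseteq U_{r-2}\cup\{g_r\},\qquad H_r(z_i)=H_{r-1}(y_i)\cup\{z_i\},\qquad H_r(y_i)\cap W_r=\{g_r,z_1,\dots,z_i\}.$$

An arbitrary sequence **passes round $r$** if it contains

1. a call $x_rg_r$ whose outcome is a subset of $U_{r-2}\cup\{g_r\}$, and
2. for each $i$, a call $x_ry_i$ in which $y_i$ shows $H_r(z_i)$ and whose outcome is a subset of $U_r$.

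This depends only on the $\beta$-view of $x_r$. By convention every sequence passes round 0.

**Lemma 14.** *Let $1\le r<m$. A sequence that passes the rounds $r-1$ and $r+1$ passes round $r$.*

*Proof.* Write $x=x_r$, $o=x_{r+1}$, $g=g_r$, $h=h_r$ and $H=H_r$. By condition 1 for round $r+1$:

$(*)$ every outcome of a call of $o$ contains $g_{r+1}$ or is a subset of $U_{r-1}$.

Call a call *clean* if its outcome is a subset of $U_r$. The clean calls of an agent come before its other calls. Let $J(p)$ be the set that $p$ holds after its last clean call, or $\{p\}$ if it has none.

We first show that $J(q)=H(q)$ for all $q\in Y_r\setminus\{h\}$. For $q\in Y_r$ let $q^*$ be its $(r+1)$-tag. In some call $e_q$ agent $q$ shows $H(q)\cup\{q^*\}$ to $o$. Hence $J(q)\subseteq H(q)$.

Let $D_q$ be the set of non-clean calls in the past of the last call of $q$ before $e_q$. Their outcomes contain $q^*$ and are subsets of $H(q)\cup\{q^*\}$. By $(*)$ these calls do not involve $o$. They involve no other $p\in Y_r$ either, since their outcomes are incomparable with $H(p)\cup\{p^*\}$. So only $q$, $q^*$ and $x$ can occur in $D_q$. By incomparability again, $x$ occurs in $D_q$ for at most one $q$.

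If $x$ does not occur in $D_q$, then $q$ shows $J(q)\cup\{q^*\}$ in $e_q$, because $q^*$ has no clean calls. In that case $J(q)=H(q)$.

Suppose that $x$ occurs in $D_q$ for some $q\ne h$. Then $J(x)\subseteq H(q)$ and $J(h)=H(h)$, so $h$ has a clean call. The secret $h$ lies in no $H(p)$ with $p\ne h$. So the partner in this call is neither $x$ nor a member of $Y_r$, and by $(*)$ it is not $o$. This contradiction proves the claim.

From now on we consider only clean calls. Agent $g$ has one, with an outcome inside $U_{r-2}\cup\{g\}$. The partner is not $o$, by $(*)$. Nor is it some $y\in Y_{r-2}$: as round $r-1$ is passed, $y$ holds at some time a set that contains its $(r-1)$-tag and not $g$, and this set is incomparable with the outcome. So the partner is $x$, which gives condition 1.

Each $z_i$ has a clean call, and the outcome of any such call meets $W_r$ only in $z_i$. The partner is not $o$, by $(*)$. It is not $x$, who at some time holds a set that meets $W_r$ only in $g$. So it is some $y_l$ with $z_i\in H(y_l)$, that is, with $l\ge i$. By incomparability no agent is such a partner of two different tags. Downward induction on $i$ now shows that $y_i$ is the only partner of $z_i$.

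So after the last clean call of $z_i$, agent $y_i$ holds exactly $H(z_i)$. Since $g\in J(y_i)\setminus H(z_i)$, it has a next call, and this call is clean. Its outcome contains $z_i$ and is a subset of $H(y_i)$. Its other participant is

- not $o$, by $(*)$;
- not $z_i$, which has no further clean call;
- not $h$, which is outside $H(y_i)$;
- not $g$, another $z_l$, or $y_l$ with $l<i$, whose sets $H(\cdot)$ omit $z_i$;
- not $y_l$ with $l>i$, who at some time holds the incomparable set $H(z_l)$.

So it is $x$, which gives condition 2. □

**Theorem 15.** *Under observance $\beta$, in the complete network with $n\ge4$ agents, there are a sequence $\mathbf c$ without the call $ab$ and an atom $\phi$ such that $\mathbf c\models E^{\lfloor\log_2n\rfloor-2}\phi\wedge\neg C_{ab}\phi$.*

*Proof.* Take $m=\lfloor\log_2n\rfloor-1$. The sequence $\mathbf c$ passes all rounds up to $m$. Suppose that $\mathbf d$ passes all rounds up to $r$ and that $\mathbf d\sim_x\mathbf d'$ with $x\in\{a,b\}$. Then $\mathbf d'$ passes the rounds $j\le r$ with $x_j=x$, so by Lemma 14 it passes all rounds up to $r-1$.

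Passing round 1 implies $F_ag_1$. Hence $\mathbf c\models E^{m-1}F_ag_1$. This atom fails at $\epsilon$, which lies in the class of $\mathbf c$. □

### 4.4 The case of observance β and arbitrary networks

We now come to the main construction. Under $\beta$, a call $ab$ makes it common knowledge which secrets each of the two callers did *not* have. Secrets that reached only $a$ and secrets that reached only $b$ must have travelled through disjoint sets of agents. In a suitable network such a pair of routings encodes a satisfying assignment, and a step changes one routing while the other is held in place.

Let $\psi$ be a CNF formula with at least one clause, in which no clause is empty or contains complementary literals. We identify an assignment with the set of literals it makes true. The **solution graph** $\Gamma(\psi)$ consists of the satisfying assignments, two of them being adjacent if they differ in one variable.

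The network $N_\psi$ has the following agents besides $a$ and $b$:

- the **switches**: each literal $\ell$, and an agent $s_{\gamma,\ell}$ for each clause $\gamma$ and each $\ell\in\gamma$;
- the **$a$-sources**: for each variable $v$ an agent $p_v$ adjacent to $v$ and $\neg v$, and for each clause $\gamma$ an agent $p_\gamma$ adjacent to all $s_{\gamma,\ell}$;
- the **$b$-sources**: for each $\gamma$ and $\ell\in\gamma$ an agent $q_{\gamma,\ell}$ adjacent to $\ell$ and $s_{\gamma,\ell}$.

Further, $a$ and $b$ are adjacent to each other and to all switches. There are no other edges.

Let $R$ consist of $a$, $b$ and the switches. Let $P$ be $R$ together with the $a$-sources, and let $Q$ be $R$ together with the $b$-sources. Call a sequence **proper** if its transcript is the single pair $(P,Q)$. Steps preserve this property.

**Lemma 16.** *One can assign to each proper $\mathbf d$ an assignment $\sigma(\mathbf d)$, determined by the view of $a$, and a set $L(\mathbf d)$ of literals, determined by the view of $b$, so that*

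1. *$L(\mathbf d)\subseteq\sigma(\mathbf d)$, and $L(\mathbf d)$ meets every clause;*
2. *if the variable $v$ is false in $\sigma(\mathbf d)$, then $\mathbf d\models F_vp_v$.*

*Proof.* Consider only the calls that precede the call $ab$. Each of their outcomes is a subset of $P$ or of $Q$. Call an agent *red* if it takes part in such a call whose outcome contains an $a$-source, and *blue* if it takes part in one whose outcome contains a $b$-source. Outcomes of these two kinds are incomparable, so no agent has both colours.

Agent $a$ is red and $b$ is blue. Hence the calls that carry the secret of an $a$-source involve neither $b$ nor any $b$-source, and symmetrically.

Removing $a$, $b$ and the $b$-sources from $N_\psi$ leaves disjoint stars centred at the $a$-sources. So $a$ first learns the secret of an $a$-source from a switch adjacent to that source, and this switch is red. Let $\sigma(\mathbf d)$ make false, for each $v$, the literal from which $a$ first learns $p_v$. This gives (2).

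Let $L(\mathbf d)$ consist of the literals $\ell$ such that, for some $\gamma$, agent $b$ first learns $q_{\gamma,\ell}$ from an agent other than $s_{\gamma,\ell}$. After the removal of $a$, $b$ and the $a$-sources, every path from $q_{\gamma,\ell}$ to a switch other than $s_{\gamma,\ell}$ contains $\ell$. So all literals in $L(\mathbf d)$ are blue. The false literals are red, and therefore $L(\mathbf d)\subseteq\sigma(\mathbf d)$.

Finally, take a clause $\gamma$. Agent $a$ first learns $p_\gamma$ from some $s_{\gamma,\ell}$. This switch is red, so $b$ does not learn $q_{\gamma,\ell}$ from it. Hence $\ell\in L(\mathbf d)$. □

So a $\sim_a$-step does not change $\sigma(\mathbf d)$. A $\sim_b$-step moves it within the subcube of the assignments that include $L(\mathbf d)$, and this subcube lies in $\Gamma(\psi)$.

**Lemma 17.** *Given $\sigma\in\Gamma(\psi)$, one can construct in polynomial time a proper sequence $\mathbf c$, of length linear in the size of $\psi$, such that $\sigma(\mathbf c)=\sigma$ and for each variable $v$*
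$$\mathbf c\models C_{ab}F_vp_v\quad\text{iff}\quad v\text{ is false throughout the component of }\sigma\text{ in }\Gamma(\psi).$$

*Proof.* Let $L\subseteq\sigma$, and let $w$ select a literal $w(\gamma)\in\gamma\cap L$ from each clause. Using fixed orders, define $\mathbf c(\sigma,L,w)$ in four stages.

1. Agent $a$ calls all switches, $b$ calls them in the reverse order, and $a$ calls the last one again. Now all members of $R$ hold $R$.
2. For each variable $v$, first $p_v$ and then $a$ calls the literal of $v$ that is false in $\sigma$. For each clause $\gamma$, first $p_\gamma$ and then $a$ calls $s_{\gamma,w(\gamma)}$.
3. For each $\gamma$ and $\ell\in\gamma$, first $q_{\gamma,\ell}$ and then $b$ calls the switch $\ell$ if $\ell\in L$, and the switch $s_{\gamma,\ell}$ otherwise.
4. The call $ab$ takes place.

Stages 2 and 3 use disjoint sets of agents. So the sequence is proper, the view of $a$ depends only on $(\sigma,w)$, and the view of $b$ depends only on $L$. Its assignment is $\sigma$, and it satisfies $F_vp_v$ exactly when $v$ is false in $\sigma$.

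Take $\mathbf c=\mathbf c(\sigma,\sigma,w)$ for any $w$. The implication from right to left follows from Lemma 16, since subcubes are connected.

For the converse, let $\sigma'$ be a neighbour of $\sigma$ in $\Gamma(\psi)$. No clause contains complementary literals, so $L=\sigma\cap\sigma'$ meets every clause. Choose $w'$ with values in $L$. Then
$$\mathbf c(\sigma,\sigma,w)\sim_b\mathbf c(\sigma,\sigma,w')\sim_a\mathbf c(\sigma,L,w')\sim_b\mathbf c(\sigma',L,w')\sim_a\mathbf c(\sigma',\sigma',w').$$
By iteration, for each $\tau$ in the component of $\sigma$ the class of $\mathbf c$ contains a sequence $\mathbf c(\tau,\tau,w'')$. If $v$ is true in $\tau$, then $F_vp_v$ fails there. □

In particular, the bound of two classes per transcript fails here. The formula $\bigwedge_{i\le m}(v_i\leftrightarrow v_i')$ has $2^m$ isolated solutions, which yield $2^m$ classes with one transcript and $O(m)$ agents.

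Solution graphs of exponential diameter were obtained in [13] by repeatedly doubling a path. We use a variant of this idea in which the formula has linear size.

**Theorem 18 (Exponential Depth).** *Under observance $\beta$, for each $n\ge44$ there are a connected network with $n$ agents, an atom $\phi$, and a sequence $\mathbf c$ of $O(n)$ calls, exactly one of which is $ab$, such that*
$$\mathbf c\models E^k\phi\wedge\neg C_{ab}\phi\qquad\text{for }k=2^{\lfloor n/44\rfloor}.$$

*Proof.* Let $m=\lfloor n/44\rfloor$. The formula $\psi_m$ has the variables $v_{i,j}$ for $1\le i\le m$ and $1\le j\le4$. Its clauses are $\neg v_{i,j+1}\vee v_{i,j}$ for $j\le3$ and, for $i>1$,
$$v_{i,1}\vee\neg v_{i-1,1},\qquad\neg v_{i,2}\vee v_{i,3}\vee v_{i-1,4},\qquad\neg v_{i,4}\vee\neg v_{i-1,1}.$$
Let $d_i$ be the number of true variables $v_{i,j}$. The solutions correspond to the vectors $(d_1,\dots,d_m)\in\{0,\dots,4\}^m$ in which, for $i>1$, $d_i\in\{0,4\}$ implies $d_{i-1}=0$ and $d_i=2$ implies $d_{i-1}=4$. Two vectors are adjacent if they differ by one in a single coordinate.

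We claim that $\Gamma(\psi_m)$ is a path with $2^{m+2}-4$ edges from $(0,\dots,0)$ to $(0,\dots,0,4)$. This is clear for $m=1$. For $m>1$, divide the solutions into layers according to $d_m$. Layers 1 and 3 are copies of the previous path, and the other layers are single vertices. Layer 0 is joined to the start of layer 1, layer 2 to the ends of layers 1 and 3, and layer 4 to the start of layer 3. This proves the claim.

Apply Lemma 17 to $\sigma=(0,\dots,0)$, and let $v=v_{m,4}$ and $\phi=F_vp_v$. The variable $v$ is true exactly at the far end of the path, so $\mathbf c\not\models C_{ab}\phi$.

A subcube contained in a path has at most one edge, so each step moves $\sigma(\mathbf d)$ along at most one edge. By Lemma 16, $\phi$ therefore holds everywhere within $2^{m+2}-5\ge2^m$ steps of $\mathbf c$.

The formula has $4m$ variables, $6m-3$ clauses and $13m-7$ occurrences of literals. So $N_{\psi_m}$ has $44m-15$ agents. Attach the remaining agents to $a$ as leaves. They lie outside $P\cup Q$, so they take part in no call that precedes $ab$ in a proper sequence, and the two lemmas are unaffected. □

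## 5 Complexity issues

### 5.1 Short call sequences

Classes are infinite, so we first shorten their members. Removing repeated calls is a standard device, see [6] and [12]. As in [5], the calls $ab$ have to be kept.

A call is a **repeat** if an earlier call between the same two agents has the same outcome. Let $\rho(\mathbf d)$ be $\mathbf d$ without its repeats other than calls $ab$.

**Lemma 19.** *In every model the following holds. The sequences $\mathbf d$ and $\rho(\mathbf d)$ end in the same situation and are at most two steps apart. Fewer than $n^3$ calls of $\mathbf d$ are not repeats. For $x\in\{a,b\}$, $\mathbf d\sim_x\mathbf d'$ implies $\rho(\mathbf d)\sim_x\rho(\mathbf d')$.*

*Proof.* A repeat is redundant, so we can first delete those that do not involve $a$ and then those that do not involve $b$. The outcomes of the calls between two given agents form a chain, and hence take fewer than $n$ values. Finally, an agent can tell from its view which of its calls are repeats. □

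**Corollary 20.** *For every network and both observances the depth is at most $2^{O(n^3\log n)}$.*

*Proof.* Go through the calls $e\ne ab$ of $\rho(\mathbf d)$ from right to left. Each time, move the block of repeats of $ab$ that directly follows $e$ to the position just before $e$. The moved calls stay redundant, and one of $a,b$ is not in $e$, so each move is a step.

After fewer than $n^3$ moves we obtain a sequence $\nu(\mathbf d)$ in which the calls $ab$ with equal outcomes are consecutive. For $x\in\{a,b\}$, the view that $x$ has of $\nu(\mathbf d)$ is determined by its view of $\mathbf d$. So $\nu$ maps paths to paths. For a given transcript, $\nu(\mathbf d)$ is determined by its calls that are not repeats, so it takes at most $n^{2n^3}$ values. □

### 5.2 Complexity of semantics

By **checking common knowledge** we mean the following problem. Given a network, two of its agents $a$ and $b$, a call sequence $\mathbf c$ and a propositional formula $\phi$, decide whether $\mathbf c\models C_{ab}\phi$.

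We use one external result, [13, Theorem 2.9 and Section 3.3]. Given a 3-CNF formula $\psi$ and two solutions $\sigma,\tau$ of it, deciding whether they are connected in $\Gamma(\psi)$ is PSPACE-complete.

**Theorem 21 (Complexity of Semantics).**

1. *Checking common knowledge is coNP-complete under observance $\alpha$ for arbitrary networks, and under either observance for complete networks.*
2. *Under observance $\beta$ for arbitrary networks it is PSPACE-complete, even if $\phi$ is an atom and $\mathbf c$ contains exactly one call $ab$.*

*Proof.* All members of the class of $\mathbf c$ have the same number of calls $ab$. By Lemma 19, $\mathbf c\not\models C_{ab}\phi$ iff some path of sequences, each of length below $n^3+|\mathbf c|$, leads from $\rho(\mathbf c)$ to a sequence that falsifies $\phi$. Each step can be verified in polynomial time. Guessing the path one sequence at a time places the problem in PSPACE, by Savitch's theorem.

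In the cases of (1), Theorems 9 and 13 give a path with $O(n)$ steps, and its image under $\rho$ is a certificate of polynomial size. So the problem is in coNP.

For hardness, take a Boolean formula $\chi$ and replace each variable $v_i$ by $F_{t_i}t_i'$, with distinct third agents $t_i,t_i'$ in a complete network. Call the result $\phi$. Every assignment is realized by a sequence of calls $t_it_i'$, and this sequence is $\sim_a$-related to $\epsilon$. So $\epsilon\models C_{ab}\phi$ iff $\chi$ is a tautology.

For the hardness in (2), take $\psi,\sigma,\tau$ as above and discard the tautological clauses. Add a new variable $v$ and the clauses $\neg v\vee\ell$ for all $\ell\in\tau$. The new solution graph is $\Gamma(\psi)$, with $v$ false, together with one vertex in which $v$ is true, attached to $\tau$. Let $\mathbf c$ be the sequence that Lemma 17 gives for $\sigma\cup\{\neg v\}$. Then $\mathbf c\models C_{ab}F_vp_v$ iff $\sigma$ and $\tau$ are not connected in $\Gamma(\psi)$. Since PSPACE is closed under complement, the claim follows. □

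## 6 Conclusions

We examined how the common knowledge of two gossiping agents depends on what they see in a call and on what they know about the network. Seeing the partner's set and knowing the network each rule out a constant bound on the number of levels. Yet each alone leaves common knowledge within one bit of the transcript and within linearly many levels. Together they allow exponentially many levels, and they make the evaluation of a single guard $C_{ab}F_xy$ PSPACE-complete.

Two gaps remain, both for observance $\beta$. In the complete network we do not know where the depth lies between $\log n$ and $n$. For arbitrary networks we do not know whether it can exceed $2^{O(n)}$.

The networks $N_\psi$ give $a$ and $b$ many neighbours. It would be worthwhile to find out which restrictions on the network, such as planarity or bounded degree, restore a polynomial depth.
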